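# AN ORDER BARRIER FOR REGULAR PRODUCT WEIGHTINGS OF THE LOG BARRIER FUNCTION IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Osborne's modified barrier method weights each constraint by a product of ratios from earlier minimizations, each with exponent one. Its multiplier estimates converge like the product of the barrier parameters. Over-relaxation, momentum and higher order multistep rules raise these exponents and promise faster rates. It is shown that, for a regular sequence of exponents and for geometric and many other parameter sequences, one exponent greater than one is enough to cause divergence from the standard start on some nondegenerate linear program. Osborne's rate is therefore the best attainable by a convergent rule of this class. A nonlinear safeguard escapes the restriction. A bound of the same product form is proved for extrapolation of classical barrier minima without access to the constraint matrix.

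## 1. Introduction

A convergent multiplier iteration invites acceleration. For the quadratic method of multipliers, viewed as a proximal point method, it is safe to over-relax by any factor less than 2 [5], or to add momentum with any coefficient between 0 and 1/3 [2]. For the superfast barrier method of Osborne [11] the reward would be unusually large, because these devices change the order of its convergence. The purpose here is to show that this method has no such margin.

The problem treated is

$$\min_{x\in X}c^Tx,\qquad X=\{x\in R^p:\ r_i(x)=a_i^Tx-b_i\ge 0,\ i=1,\dots,n\}. \tag{LP}$$

Except in section 6, $X$ is bounded with nonempty interior and $\|a_i\|=\|c\|=1$. The problem is *nondegenerate* if it has a unique solution $x^*$ at which exactly $p$ constraints are active, all with positive multipliers. The multiplier vector is then written $u^*$, and $\rho$ is the least positive residual at $x^*$.

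Let $h_0=1,h_1,h_2,\dots$ be real numbers and let $\mu_k>0$. The *product rule* with exponents $h$ performs the following steps for $k=1,2,\dots$.

(i) Form the weights

$$\hat v_i^k=\prod_{j=1}^{k-1}\left(\frac{\mu_{k-j}}{r_i(x^{k-j})}\right)^{h_j},\qquad \omega_i^k=\mu_k\hat v_i^k. \tag{1.1}$$

(ii) Compute the exact minimizer $x^k$ of

$$M^k(x)=c^Tx-\sum_{i=1}^n\omega_i^k\log r_i(x). \tag{1.2}$$

(iii) Estimate the multipliers by $v_i^k=\omega_i^k/r_i(x^k)$.

The estimates are dual feasible, and

$$\log v_i^k=\sum_{s=1}^k h_{k-s}\log\frac{\mu_s}{r_i(x^s)}. \tag{1.3}$$

The initial weights $\hat v_i^1=1$ are those suggested in [11] for rows of unit length. Put $v_i^s=1$ for $s\le0$. Table 1.1 lists some rules, with the order that (1.3) gives on a nondegenerate problem if the iteration converges.

TABLE 1.1. Product rules ($\mu_k=\mu_0\alpha^k$, $0<\alpha<1$; leading term of the exponent).

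| Rule | $\hat v^k$ | $h_j,\ j\ge1$ | Order |
|---|---|---|---|
| classical | $1$ | $0$ | $\alpha^k$ |
| Osborne | $v^{k-1}$ | $1$ | $\alpha^{k^2/2}$ |
| relaxed, $\theta>0$ | $(\hat v^{k-1})^{1-\theta}(v^{k-1})^\theta$ | $\theta$ | $\alpha^{\theta k^2/2}$ |
| momentum, $0<\beta<1$ | $v^{k-1}(v^{k-1}/v^{k-2})^\beta$ | $1+\beta+\dots+\beta^j$ | $\alpha^{k^2/(2-2\beta)}$ |
| full momentum | $(v^{k-1})^2/v^{k-2}$ | $j+1$ | $\alpha^{k^3/6}$ |

Call a rule *regular* if $h_j>0$ for large $j$, $\sum h_j=\infty$, and $h_{j+1}/h_j$ has a finite limit $\gamma$. Necessarily $\gamma\ge1$. All the rules in the table after the first are regular with $\gamma=1$. More generally, the multistep rule $\hat v^k=\prod_{j=1}^m(v^{k-j})^{\beta_j}$ has

$$\sum h_jz^j=\Big(1-\sum\beta_jz^j\Big)^{-1}.$$

It is regular with $\gamma=1$ if the polynomial vanishes at $z=1$, to any order, and nowhere else in the closed unit disc.

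The barrier parameters are required to satisfy

$$\log\mu_k=O(\tau^k)\quad\text{for every }\tau>1. \tag{1.4}$$

This admits constant and geometric sequences, and also $\mu_k=\exp(-k^q)$ for any $q$.

THEOREM 1.1. *Let a regular rule have $h_j>1$ for some $j$, and let $\{\mu_k\}$ satisfy (1.4). Then there is a nondegenerate problem on which $\|v^k\|\to\infty$.*

*If $\gamma=1$, the constraints can be chosen so that, for every unit vector $c$, the points $x^k$ approach a cycle of distinct vertices of $X$, and $\|v^k\|\ge\exp(\lambda^k/2)$ for some $\lambda>1$ and all large $k$.*

For given $\{\mu_k\}$, call a rule *convergent* if $x^k\to x^*$ and $v^k\to u^*$ on every nondegenerate problem.

THEOREM 1.2. *Let $\mu_k\to0$ satisfy (1.4). A convergent regular rule satisfies*

$$\|v^k-u^*\|\ \ge\ (\rho+o(1))^{-k}\prod_{s=1}^k\mu_s \tag{1.5}$$

*on every nondegenerate problem. Osborne's rule is convergent and gives equality in (1.5).*

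REMARK 1.1. The rule $h_j=1$ was analysed for nonlinear programs in [10], and its superfast rate for (LP) is Theorem 2.1 of [11]. Convergence of the related shifted barrier method is studied in [12] and [13]. These works concern the unaccelerated update, and I know of no earlier limit on accelerating it. Theorem 1.2 is modelled on the order barriers of Dahlquist [3] and Godunov [7].

Three ideas in the proof have precedents. Cycles are used to rule out acceleration of the heavy-ball method in [8]. Logarithmic limits of barrier trajectories are used in [1]. Repeated redundant constraints are used to steer the central path in [4]. In the last two papers the trajectory is made long, but it still reaches the solution.

Section 2 explains the instability on a polygon. Section 3 constructs a divergent cycle for a general rule, and section 4 leads the iteration into it from the standard start. The size of the resulting problem depends on the rule and on $\{\mu_k\}$, and it has many redundant constraints. Section 5 proves Theorem 1.2 and shows that the product form cannot be dropped. Section 6 treats extrapolation, the other means of acceleration discussed in [11].

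## 2. Dominant constraints

It is convenient to work with logarithms. Define

$$\Gamma_k=\sum_{j=0}^{k-1}h_j\log\mu_{k-j},\qquad f_i^k=-\log r_i(x^k),$$

and call

$$L_i^k=\log\omega_i^k-\Gamma_k=\sum_{j=1}^{k-1}h_jf_i^{k-j} \tag{2.1}$$

the *level* of constraint $i$. If $\gamma=1$, then $h_k$ and $\Gamma_k$ are $O(\tau^k)$ for every $\tau>1$.

Let $x^\circ$ be a vertex whose active set $\sigma$ has exactly $p$ members. Say that constraint $\ell$ *drives to* $x^\circ$ if

$$-a_\ell=\sum_{i\in\sigma}\pi_ia_i,\qquad \pi_i>0.$$

Then $x^\circ$ is the unique maximizer of $r_\ell$ on $X$.

LEMMA 2.1. *Let $\ell$ drive to $x^\circ$, and let $x$ minimize $\Phi-\sum\omega_i\log r_i$, where $\omega_i>0$ and $\Phi$ is smooth and convex on $X$. Suppose that*

$$\omega_i\le\varepsilon\omega_\ell\quad(i\ne\ell),\qquad \sup_X\|\nabla\Phi\|\le\varepsilon\omega_\ell. \tag{2.2}$$

*Then $x\to x^\circ$ as $\varepsilon\to0$, uniformly in $\Phi$ and $\omega$. There is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$,*

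$$-\log r_i(x)=\begin{cases}\log(\omega_\ell/\omega_i)+O(1),&i\in\sigma,\\ O(1),&i\notin\sigma.\end{cases} \tag{2.3}$$

*The constants depend only on the constraints.*

PROOF. Take the scalar product of

$$\nabla\Phi(x)=\sum_i\frac{\omega_i}{r_i(x)}a_i \tag{2.4}$$

with $x^\circ-x$. The $i$th term becomes $\omega_i(r_i(x^\circ)/r_i(x)-1)\ge-\omega_i$. Hence $r_\ell(x^\circ)/r_\ell(x)\le1+O(\varepsilon)$, and so $x\to x^\circ$. This gives (2.3) for $i\notin\sigma$. Now divide (2.4) by $\omega_\ell$. Independence of the active normals gives

$$\frac{\omega_i}{\omega_\ell\, r_i(x)}\to\frac{\pi_i}{r_\ell(x^\circ)}>0,\qquad i\in\sigma.\qquad\square$$

Constraint $\ell$ is called *dominant* when (2.2) holds with $\varepsilon\le\varepsilon_0$. For $i\in\sigma$, (2.3) then reads

$$f_i^k=L_\ell^k-L_i^k+O(1).$$

Under Osborne's rule these constraints rise to the level of $\ell$, up to a bounded error. An exponent greater than one carries them past it. The constraint that started lowest overshoots most, and can become dominant in its turn.

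EXAMPLE 2.1. Consider the relaxed rule with $\theta>1$ and parameters satisfying (1.4). Put $\nu=(1+\theta)/2$ and choose an odd $N$ with $\nu^{N-4}\ge3$. For $\theta=3/2$ one can take $N=9$. Let $X$ be the regular polygon

$$r_i(x)=1+x_1\cos i\varphi+x_2\sin i\varphi\ge0,\qquad \varphi=\pi-\pi/N,\quad i\in Z_N.$$

Sides $i-1$ and $i+1$ meet at a vertex. Side $i$ drives to that vertex, since $a_{i-1}+a_{i+1}=-2\cos(\pi/N)a_i$.

In this example only, use unequal initial weights. Take $L_1^1=\Lambda$, $L_0^1=\Lambda/\theta$ and all other levels zero, with $\Lambda$ large. The update is $L^{k+1}=L^k+\theta f^k$. Put $m_0=\Lambda/\theta$ and $m_k=L_k^k$. We show by induction that side $k$ is dominant at step $k$, that $m_k\ge\nu m_{k-1}$, and that $L_{k-1}^k=m_{k-1}+O(1)$.

These statements hold for $k=1$. If they hold up to $k$, then

$$L_{k\pm1}^{k+1}=\theta m_k-(\theta-1)L_{k\pm1}^k+O(1),$$

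and the other levels change by $O(1)$. Before step $k$, side $k+1$ was last raised at step $k+2-N$, or else it started at zero and has not been raised. In the first case $L_{k+1}^k\le m_{k+3-N}+O(1)$. In both cases $L_{k+1}^k\le m_{k-1}/3+O(1)$.

It follows that $m_{k+1}\ge\nu m_k$. Also $m_{k+1}$ exceeds $L_{k-1}^{k+1}$ by at least $\frac23(\theta-1)m_{k-1}-O(1)$, and the remaining levels by at least $(\nu-1)m_k-O(1)$. Finally, $m_{k+1}+\Gamma_{k+1}\ge\Lambda\nu^k-|\Gamma_{k+1}|$ is uniformly large, so $c$ is negligible in (2.2). This completes the induction. The iterates visit the neighbourhoods of all $N$ vertices for ever.

## 3. A divergent cycle

Throughout this section the rule is regular, $\gamma=1$, some $h_j>1$, and (1.4) holds. Two difficulties were absent from Example 2.1.

(a) The overshoot may be delayed by $d$ steps. This is met by interleaving $d$ sequences of dominant constraints.

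(b) Many constraints are raised together, and the intended one must overshoot most. This is arranged by raising it half as often as the others, so that it starts lower.

LEMMA 3.1. *Let $d\ge1$, $T\ge3d$ and $N=2T$. There is a bounded polytope of dimension $N-1$, with distinct vertices $e_k$ for $k\in Z_N$, whose constraints are of two kinds:*

(i) *leaders $\ell_k$, $k\in Z_N$, where $\ell_k$ is active at $e_j$ exactly when $j=k$;*

(ii) *followers, each active at $e_j$ exactly when $j$ belongs to one pair $\{k,k+T\}$.*

*The active set $\sigma_k$ at $e_k$ has $N-1$ members, and $\ell_{k-d}$ drives to $e_k$.*

PROOF. Work in the hyperplane $\sum_{l\in Z_N}x_l=1$, with $e_k$ the coordinate vectors. Define $\kappa$ on $Z_N$ by $\kappa(0)=0$, $\kappa(d)=3$, $\kappa(d+T)=5/2$, and $\kappa=1$ elsewhere. Put $\eta=1/(12N)$. The residuals of the leaders and followers are

$$\ell_k(x)=\sum_l\kappa(l-k)x_l,\qquad g_{E,l}(x)=x_l+\eta\sum_{j\notin E}x_j,$$

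where $E$ runs over the pairs $\{k,k+T\}$ and $l\notin E$. They are nonnegative at every $e_j$, vanish as stated, and are positive at the barycentre.

Fix $k$ and $E=\{k,k+T\}$. The $N-2$ equations $g_{E,l}=0$ force $x_l=0$ off $E$, and $\ell_k=0$ then forces $x=e_k$. So $e_k$ is a vertex with $N-1$ active constraints. Comparison of coefficients gives

$$3-\ell_{k-d}-\tfrac12\ell_k=\sum_{l\notin E}q_lx_l,\qquad \tfrac12\le q_l\le3.$$

The right side equals $\sum\pi_lg_{E,l}$, where

$$\pi_l=q_l-\frac{\eta\sum_jq_j}{1+\eta(N-2)}\ge\tfrac14 .$$

Thus $\ell_{k-d}$ drives to $e_k$. The same identity bounds the residuals in $\sigma_k$ on the polytope, which is therefore bounded. Finally, take orthonormal coordinates in the hyperplane and normalize the rows. $\square$

For $0\le t<P$ define

$$S_{t,P}(z)=\sum_{q\ge0}h_{t+qP}\,z^{t+qP},\qquad |z|<1.$$

LEMMA 3.2. *There are $d\ge1$, a multiple $T\ge3d$ of $d$, and $\lambda>1$ with the following properties. Here $N=2T$, and $S_{t,P}$ without an argument means $S_{t,P}(1/\lambda)$.*

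(i) *$S_{d,N}=S_{0,N}$, while $S_{t,P}<S_{0,P}$ for every other pair with $P\in\{T,N\}$ and $1\le t<P$.*

(ii) *$\sum_{j\ge T}|h_j|\lambda^{-j}<1/2$.*

(iii) *If $\chi(z)=S_{0,N}(z)-S_{d,N}(z)$, the $k$th Taylor coefficient of $1/\chi$ is $O(\lambda^k)$.*

PROOF. Since $h_j^{1/j}\to1$ and some $h_j>1$, the number

$$1/z_0=\max\{h_j^{1/j}:\ j\ge1,\ h_j>0\}$$

exceeds 1 and is attained on a finite set $D$. Put $d=\max D$. Then $h_jz_0^j=1$ on $D$, and the supremum of $h_jz_0^j$ over the other $j\ge1$ is less than 1.

Fix $z_1\in(z_0,1)$ and let $T\to\infty$ through multiples of $d$. The function $\chi$ is a real power series in $z^d$, and tends to $1-h_dz^d$ uniformly on $|z|\le z_1$. By Rouché's theorem it has, as a function of $z^d$, exactly one zero there. This zero is simple, real and positive. Write it as $z_*^d$, where $z_*\to z_0$, and set $\lambda=1/z_*$. The only poles of $1/\chi$ in $|z|\le z_1$ are simple and have modulus $z_*$. This gives (iii). Part (ii) holds for large $T$ because $z_*<z_1$.

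Uniformly in $0\le t<P$ we have $S_{t,P}=h_tz_0^t+o(1)$. This proves (i) for $t\notin D$.

For $t\in D$ a further term is needed. Put $\epsilon_P=h_Pz_*^P>0$. Because $h_{j+1}/h_j\to1$, we have $\epsilon_T\to0$, $\epsilon_N=o(\epsilon_T)$, and, for fixed $t$,

$$S_{t,P}=h_tz_*^t+\epsilon_P(z_0^t+o(1)).$$

The equation $\chi(z_*)=0$ therefore gives

$$(z_*/z_0)^d=1+\epsilon_N(1-z_0^d+o(1)).$$

For $t\in D$ we have $h_tz_*^t=(z_*/z_0)^t$, so

$$S_{t,N}-S_{0,N}=\epsilon_N\Big\{\frac td(1-z_0^d)-(1-z_0^t)+o(1)\Big\},$$

$$S_{t,T}-S_{0,T}=-\epsilon_T\{1-z_0^t+o(1)\}.$$

The second expression is negative for large $T$. So is the first when $t<d$, because $1-z_0^t$ is strictly concave in $t$ and vanishes at $t=0$. $\square$

Fix these values, and let $X$ be the polytope of Lemma 3.1. Give leaders the period $P=N$ and followers the period $P=T$. For all integers $k$ define the *ideal orbit*

$$\bar f_i^k=\begin{cases}\lambda^k/S_{0,P},&i\in\sigma_k,\\0,&i\notin\sigma_k,\end{cases}\qquad \bar L_i^k=\sum_{j\ge1}h_j\bar f_i^{k-j}.$$

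If $i\in\sigma_{k-t}$ with $1\le t<P$, then $\bar L_i^k=\lambda^kS_{t,P}/S_{0,P}$. If $i\in\sigma_k$, then $\bar L_i^k=\lambda^k(1-1/S_{0,P})$. By Lemma 3.2 there is $\delta\in(0,1/4)$ such that, with $\ell=\ell_{k-d}$,

$$\bar L_\ell^k=\lambda^k,\qquad \bar L_i^k\le(1-3\delta)\lambda^k\quad(i\ne\ell),\qquad \bar f_i^k=\bar L_\ell^k-\bar L_i^k\quad(i\in\sigma_k). \tag{3.1}$$

The next result shows that an iteration which follows this orbit for long enough cannot leave it.

LEMMA 3.3. *Given $C_0$, the following holds for all sufficiently large $k_1$. Let extra constraints, strictly positive on $X$, be added to the problem. Suppose that*

(a) *$|f_i^k-\bar f_i^k|\le C_0$ for all leaders and followers when $1\le k\le k_1$;*

(b) *for $k>k_1$, the sum of the extra terms in $M^k$ has gradient of norm at most $e^{\Gamma_k}$ on $X$.*

*Then $x^k-e_k\to0$, and $\|v^k\|\ge\exp(\lambda^k/2)$ for large $k$.*

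PROOF. Apply Lemma 2.1 with the objective and the extra terms collected in $\Phi$. Fix $\tau\in(1,\lambda)$ and put $\vartheta=(\tau/\lambda)^{k_1}$. All constants below are independent of $k$, $k_1$, $c$ and the extra constraints. Define

$$y_i^s=f_i^s-\bar f_i^s\quad\text{if }s>k_1\text{ and }i\in\sigma_s,\qquad y_i^s=0\quad\text{otherwise}.$$

Assume that $\ell_{s-d}$ is dominant at step $s$ for $k_1<s\le k$. This is vacuous for $k=k_1$. By (a) and (2.3), $f_i^s-\bar f_i^s=y_i^s+O(1)$ for $1\le s\le k$. The terms of $\bar L_i^s$ with $j\ge s$ contribute $O(\tau^s)$. Hence

$$L_i^s-\bar L_i^s=\sum_{j\ge1}h_jy_i^{s-j}+O(\tau^s),\qquad 1\le s\le k+1. \tag{3.2}$$

For $k_1<s\le k$ and $i\in\sigma_s$, subtract the last relation in (3.1) from (2.3). With $\ell=\ell_{s-d}$ this gives

$$\sum_{j\ge0}h_jy_i^{s-j}=\sum_{j\ge1}h_jy_\ell^{s-j}+O(\tau^s). \tag{3.3}$$

Take first $i=\ell_s$, and write $Y_s=y_{\ell_s}^s$. Then (3.3) becomes

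$$\sum_{q\ge0}h_{qN}Y_{s-qN}-\sum_{q\ge0}h_{d+qN}Y_{s-d-qN}=O(\tau^s).$$

The left side is the convolution of $Y$ with the coefficients of $\chi$, and it vanishes for $s\le k_1$. By Lemma 3.2(iii),

$$|Y_s|\le C\sum_{k_1<j\le s}\lambda^{s-j}\tau^j=O(\vartheta\lambda^s),\qquad s\le k.$$

The right side of (3.3) is therefore $O(\vartheta\lambda^s)$. For a follower, only multiples of $T$ contribute on the left. Lemma 3.2(ii) gives

$$\lambda^{-s}|y_i^s|\le C\vartheta+\tfrac12\max_{j<s}\lambda^{-j}|y_i^j|,$$

so that $y_i^s=O(\vartheta\lambda^s)$ for followers too.

For large $k_1$, (3.2) now yields $|L_i^{k+1}-\bar L_i^{k+1}|\le\delta\lambda^{k+1}$. By (3.1) and (b), condition (2.2) holds for $\ell_{k+1-d}$ at step $k+1$ with

$$\varepsilon=\max\big\{\exp(-\delta\lambda^{k+1}),\ 2\exp\big(|\Gamma_{k+1}|-(1-\delta)\lambda^{k+1}\big)\big\}.$$

This is less than $\varepsilon_0$ for all $k\ge k_1$ if $k_1$ is large, which completes the induction. It also tends to zero, so $x^k-e_k\to0$. The multiplier estimate of the dominant constraint is at least $\exp((1-\delta)\lambda^k+\Gamma_k-O(1))$, which gives the last assertion. $\square$

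## 4. Entering the cycle

It remains to satisfy (a) and (b) from equal initial weights. This is done by surrounding $X$ with large boxes. Each box controls one of the early steps, and all are negligible afterwards.

Put $G_k=h_0+\dots+h_{k-1}$. For a regular rule every sufficiently large $k_0$ satisfies

$$G_k\le G_{k_0}\quad(k\le k_0),\qquad 1\le G_{k_0}<G_{k_0+1}<\cdots. \tag{4.1}$$

LEMMA 4.1. *Let the rule be regular, let (4.1) hold, and let $k_1>k_0$. Let $\bar x^1,\dots,\bar x^{k_1}$ be interior points of $X$ with $\bar x^1=\dots=\bar x^{k_0}$. Constraints with unit normals, strictly positive on $X$, can be added so that, for every unit $c$, the iterate $x^k$ is as close as desired to $\bar x^k$ for $k\le k_1$, and condition (b) of Lemma 3.3 holds.*

PROOF. Choose $\bar G\in(G_{k_1},G_{k_1+1})$. For $k_0\le q\le k_1$ let $\psi_q(G)$ be the tangent at $G_q$ to the decreasing, strictly convex function $e^{-G}-e^{-\bar G}$. By (4.1):

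(i) for $k\le k_1$, the largest of the numbers $\psi_q(G_k)$ is positive and is attained only at $q=\max(k,k_0)$;

(ii) $\psi_q(G_{k_1+1})<0$ for every $q$.

With $R$ a large parameter, set

$$R_q=R^{\exp(-G_q)},\qquad n_q=\lceil R^{\psi_q(-1)}\rceil,\qquad \xi^q=\frac1{G_q}\sum_{j=0}^{q-1}h_j\bar x^{q-j}.$$

Then $n_qR_q^{-G-1}\sim R^{\psi_q(G)}$ as $R\to\infty$. Add $n_q$ copies of each of the constraints

$$R_q\pm(x_l-\xi_l^q)\ge0,\qquad l=1,\dots,p.$$

For large $R$ these are strictly positive on $X$.

Fix $q$ and $l$, and let $x\in X$. Write $\zeta_0=x_l-\xi_l^q$ and $\zeta_j=x_l^{k-j}-\xi_l^q$ for $1\le j<k$. These numbers are bounded independently of $k$ and $R$. Box $q$ contributes to $\partial M^k/\partial x_l$ the amount

$$n_qe^{\Gamma_k}R_q^{-G_k}\Big\{\prod_{j=0}^{k-1}(1-\zeta_j/R_q)^{-h_j}-\prod_{j=0}^{k-1}(1+\zeta_j/R_q)^{-h_j}\Big\}. \tag{4.2}$$

For fixed $k$ and $R\to\infty$ this equals

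$$2e^{\Gamma_k}R^{\psi_q(G_k)}\Big(\sum_jh_j\zeta_j+o(1)\Big).$$

Let $k\le k_1$, and suppose that $x^s\to\bar x^s$ as $R\to\infty$ for each $s<k$. The weights of the original constraints at step $k$ then remain bounded. Take $q=\max(k,k_0)$. By (i),

$$\frac{\nabla M^k(x)}{2e^{\Gamma_k}R^{\psi_q(G_k)}}\ \to\ x+\sum_{j=1}^{k-1}h_j\bar x^{k-j}-G_k\xi^q=x-\bar x^k,$$

uniformly in $c$ and on compact subsets of the interior of $X$. On any small sphere about $\bar x^k$ the gradient eventually points outwards. By convexity $x^k\to\bar x^k$, and the first assertion follows by induction.

Now let $k>k_1$. Only finitely many $h_j$ are negative, so $\sum_{j<k}|h_j|\le CG_k$. For large $R$ the expression in braces in (4.2) is bounded in modulus by

$$2\sinh(C'G_k/R_q)\le C''e^{2G_k}/R_q.$$

Thus (4.2) is at most $e^{\Gamma_k}$ times $C''n_qR_q^{-1}(e^2/R_q)^{G_k}$ in modulus. Once $R_q>e^2$, the latter quantity is largest at $k=k_1+1$. There it tends to zero as $R\to\infty$, by (ii). This proves (b). $\square$

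PROOF OF THEOREM 1.1. Suppose first that $\gamma=1$, and take $X$ and the ideal orbit from section 3. For large $k$, define $\bar x^k$ by

$$r_i(\bar x^k)=\exp(-\bar f_i^k),\qquad i\in\sigma_k.$$

Since $\bar x^k-e_k\to0$, we can choose $k_0$ satisfying (4.1) so that these points are interior for $k>k_0$. For $k\le k_0$ let $\bar x^k$ be the barycentre of the $e_j$. There is then a constant $C_0$ with

$$|-\log r_i(\bar x^k)-\bar f_i^k|\le C_0-1\qquad\text{for all }i\text{ and all }k\ge1.$$

Choose $k_1>k_0$ by Lemma 3.3, and then the boxes by Lemma 4.1. Conditions (a) and (b) hold for every unit $c$, so the stated divergence follows. Taking $c$ proportional to $\sum_{i\in\sigma_0}a_i$ makes the problem nondegenerate, with solution $e_0$.

If $\gamma>1$, minimize $x$ subject to $x\ge0$, $\eta-x\ge0$ and $2\eta-x\ge0$. The third residual lies in $[\eta,2\eta]$, so (1.3) gives

$$\log v_3^k\ge G_k\log(1/\eta)+\Gamma_k-\log2\sum_{j<k}|h_j|.$$

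Fix $\gamma'\in(1,\gamma)$. For large $k$ we have $|h_{k-s}|\le Ch_k(\gamma')^{-s}$ for $1\le s\le k$, and $G_k\ge h_k/C$. By (1.4) the last two terms are $O(h_k)$, independently of $\eta$. For small $\eta$ it follows that $v_3^k\to\infty$. $\square$

REMARK 4.1. For constant $\mu$, the iteration with $h_j=1$ is Polyak's modified barrier method [12] applied to the constraints $r_i(x)-\mu\ge0$. The polytope of Lemma 3.1 may be dilated before the boxes are added, so these constraints can be made strictly feasible. Hence the multipliers of Polyak's method with a fixed parameter also diverge on some solvable linear program under any of the over-relaxed or momentum updates in Table 1.1.

## 5. Convergent rules

The following criterion does not require weights of product form.

LEMMA 5.1. *Let $\mu_k\to0$, and suppose that the positive weights satisfy $\|\hat v^k\|_1\le C\max_{s<k}\|v^s\|_1$. On a nondegenerate problem, $x^k\to x^*$ and $v^k\to u^*$.*

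PROOF. Let $\tilde x$ have all residuals at least $\rho_0>0$. Dual feasibility gives

$$\rho_0\|v^k\|_1\le\sum_iv_i^kr_i(\tilde x)=c^T(\tilde x-x^k)+\mu_k\|\hat v^k\|_1.$$

Since $X$ is bounded and eventually $C\mu_k\le\rho_0/2$, the sequence $v^k$ is bounded. The duality gap $\mu_k\|\hat v^k\|_1$ therefore tends to zero. Uniqueness of the primal and dual solutions completes the proof. $\square$

PROOF OF THEOREM 1.2. By Theorem 1.1, a convergent regular rule has $h_j\le1$ for all $j$. Its exponents are also bounded below. Choose $i$ with $r_i(x^*)=\rho$, so that $u_i^*=0$. All but finitely many of the logarithms on the right of (1.3) are negative. Hence

$$\log v_i^k\ge\sum_{s=1}^k\log\frac{\mu_s}{r_i(x^s)}-O(1)=\sum_{s=1}^k\log\mu_s-k\log\rho+o(k),$$

which is (1.5).

Osborne's rule converges by Lemma 5.1, and has $v_i^k=\prod_{s\le k}\mu_s/r_i(x^s)$. As in [11], the relation $\sum_i(v_i^k-u_i^*)a_i=0$ bounds the errors in the active components by a constant times the inactive components. This gives equality. $\square$

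REMARK 5.1. For $0\le\theta\le1$ the relaxed weights are weighted geometric means of earlier estimates, so Lemma 5.1 applies. For parameters as in Theorem 1.2, the relaxed rule with $\theta\ge0$ is therefore convergent exactly when $\theta\le1$.

The instability comes from extrapolating a sharp increase in a multiplier, whereas the gain in order comes from extrapolating a decrease. A nonlinear rule can separate the two, much as limiters do for Godunov's theorem.

THEOREM 5.1. *Let $0<\beta\le1$ and $\mu_k=\mu_0\alpha^k$ with $0<\alpha<1$. The rule*

$$\hat v_i^k=v_i^{k-1}\min\{2,\ v_i^{k-1}/v_i^{k-2}\}^\beta$$

*converges on every nondegenerate problem, and*

$$\log\|v^k-u^*\|=\begin{cases}\dfrac{k^2\log\alpha}{2(1-\beta)}+O(k),&\beta<1,\\[2mm] \dfrac{k^3\log\alpha}{6}+O(k^2),&\beta=1.\end{cases}$$

PROOF. Convergence follows from Lemma 5.1. The ratio $v_i^k/v_i^{k-1}$ tends to 1 for active constraints. For inactive ones it is at most $2\mu_k/r_i(x^k)$, which tends to 0. So the cap is used only finitely often. Thereafter, for inactive $i$, the quantity $\Delta_k=\log(v_i^k/v_i^{k-1})$ satisfies

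$$\Delta_k=\beta\Delta_{k-1}+k\log\alpha+O(1).$$

Solving and summing gives the stated orders. The active components follow as before. $\square$

REMARK 5.2. The capped iteration eventually coincides with the plain momentum iteration. Thus the momentum recurrence has, on every nondegenerate problem, trajectories that converge at the order shown in Table 1.1. Its failure in Theorem 1.1 is a global effect.

## 6. Extrapolation

Extrapolation of the classical barrier trajectory is developed in [6] and [9]. It is remarked without proof in [11] that the product rate is the best that such procedures can give. This is true in the worst case, up to a factor exponential in $k$, for every procedure that does not read the constraint matrix. In this section the feasible region may be unbounded and the data are not normalized.

THEOREM 6.1. *Given $\mu_1,\dots,\mu_k>0$, there are two nondegenerate problems with two variables and $k+2$ constraints such that:*

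(i) *the matrix entries are at most $9/8$ in modulus, the inactive optimal residuals equal 1, and the active multipliers lie in $[7/8,9/8]$;*

(ii) *the problems have the same $b$ and $c$, and the same classical barrier minimizers, residuals and multiplier estimates at $\mu_1,\dots,\mu_k$;*

(iii) *any estimate of $u^*$ formed from the data in (ii) has, on one of the problems, an error of at least*

$$\frac12\prod_{s=1}^k\frac{\mu_s}{4(1+\mu_s)}.$$

PROOF. Let $t_1,\dots,t_k\in(0,1)$ be the zeros of the Chebyshev polynomial of degree $k$ for $[0,1]$. They satisfy $\prod_{l\ne j}|t_j-t_l|\ge k4^{1-k}$. Let $z_s\ge\mu_s$ be the positive root of

$$\frac2{\mu_s}=\frac2z+\sum_j\frac{t_j}{1+t_jz}. \tag{6.1}$$

Put $K=4^{-k}/\prod_s(1+z_s)$ and expand in partial fractions:

$$\frac{K\prod_s(z_s-z)}{z\prod_j(1+t_jz)}=\frac{2\eta}z-\sum_j\frac{q_j}{1+t_jz}. \tag{6.2}$$

Here

$$\eta=\frac K2\prod_sz_s\le\frac18,\qquad |q_j|=\frac{K\prod_s(1+t_jz_s)}{\prod_{l\ne j}|t_j-t_l|}\le\frac1{4k}.$$

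For $\varsigma=\pm1$, minimize $2x_1$ subject to

$$x_1+(1-\varsigma\eta)x_2\ge0,\qquad x_1-(1+\varsigma\eta)x_2\ge0,\qquad 1+t_jx_1+\varsigma q_jx_2\ge0\quad(j=1,\dots,k).$$

The solution is $x^*=0$, with active multipliers $1+\varsigma\eta$ and $1-\varsigma\eta$. This gives (i).

At $(z_s,0)$ the two partial derivatives of the barrier function with parameter $\mu_s$ vanish, by (6.1) and (6.2) respectively. The residuals there do not depend on $\varsigma$. This gives (ii).

The two values of $u_1^*$ differ by $2\eta$, and $z_s/(1+z_s)\ge\mu_s/(1+\mu_s)$. This gives (iii). $\square$
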